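\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cw}{\mathbf{cw}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}
\newcommand{\rdet}{\rho_{\mathrm{det}}}

\title{Throughput-Competitive Scheduling for Cooperative Computing\\
with and without Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Suppose that $p$ processors must carry out a known collection of
idempotent unit tasks, some of which depend on others, over a network that
can partition. At any moment the processors fall into groups. The members
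of a group pool their results and hear nothing from outside. An adversary
decides how groups split and merge and how many tasks each group may
execute. The scheduling algorithm decides which tasks these are. Since
disconnected groups may have to duplicate each other's work, the algorithm
is compared with an omniscient scheduler that knows the whole future of the
network.

The known bounds in this model concern the total work spent until every
processor knows every result, and they can be linear in $p$. The patterns
that force this loss isolate all the processors as soon as the omniscient
scheduler has finished, so that each must complete the on-line algorithm's
backlog alone. Such bounds say little about how fast a long computation
advances. Yet a main purpose of cooperative task execution is to simulate
parallel programs, by repeatedly executing a level of $n$ tasks followed by
a barrier \cite{KS92,GRS04}. How much of the throughput of such a program
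is lost by not knowing the future of the network?

We show that, against an oblivious adversary, the optimal loss is a factor
of $\log^*\min(n,p)$, up to an additive constant, with no restriction on
the partitions. We also determine the optimal deterministic loss up to a
constant factor for all $n$ and $p$. It is $\Theta(\log n)$ when $p=n$.
The barriers are essential. If the program consists of $n$ independent
chains and $p$ is a sufficiently large power of $n$, every on-line
algorithm loses a factor of nearly $n$.

\section{Our Results}

Task execution in partitionable networks was studied by Dolev, Segala and
Shvartsman \cite{DSS}. For independent tasks, Georgiou, Russell and
Shvartsman \cite{GRS05} proved that random selection attains the optimal
work-competitive ratio $1+\cw/e$. Here $\cw$ is the computation width of
the pattern, which can be as large as $p$. Kari, Russell and Shashidhar
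\cite{KRS} considered $k$ levels, each depending completely on the one
before, and introduced the algorithm Modified-$RS$. Their bound for equal
levels exceeds $1+\cw(1-1/k)$.

We keep this model and measure performance by a version of the competitive
throughput of Aspnes and Waarts \cite{AW}. An algorithm has \emph{ratio}
$\rho$ if every group, at every moment, knows in expectation at least a
$1/\rho$ fraction of the number of results that an omniscient scheduler
could have given it, up to an additive constant. Our results are as follows.

\paragraph{Randomized scheduling.}
Let $\B_n$ be an unending sequence of levels of $n$ tasks, each level
depending completely on the one before. In Section~\ref{sec:rand} we show
that Modified-$RS$ has ratio $\log^*\min(n,p)+O(1)$ on $\B_n$ against an
oblivious adversary, and that every algorithm has ratio at least
$\log^*\min(n,p)-O(1)$. As a consequence we improve the work bound of
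\cite{KRS} for $k$ equal levels whenever $k>2\log^*\min(n,p)+O(1)$.

\paragraph{Deterministic scheduling.}
In Section~\ref{sec:det} we show that for $n\ge2$ the optimal deterministic
ratio on $\B_n$ is $\Theta(D(n,p))$, where
\[
D(n,p)=
\begin{cases}
\log^*p+\dfrac{\log n}{\log(2n/p)}, & p\le n,\\[2ex]
\dfrac pn\,\log\dfrac{2n^2}{p}, & n<p\le n^2,\\[2ex]
n, & p>n^2.
\end{cases}
\]
The algorithm uses one fixed permutation per processor. Random permutations
work with probability at least $0.9$, simultaneously for all patterns. We do
not have an explicit construction.

\paragraph{Other task graphs.}
Let $\M_n$ have the same levels as $\B_n$, joined only by perfect
matchings. In Section~\ref{sec:other} we show that for every $\gamma>0$
there is a $c$ such that the optimal ratio on $\M_n$, randomized or not,
lies between $n^{1-\gamma}$ and $n$ whenever $p\ge n^c$. Deleting
dependencies can therefore raise the ratio from $\log^*n+O(1)$ to
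$n^{1-\gamma}$. On the other hand, if an arbitrary $k$-partite graph with
$t$ tasks is repeated with a barrier between copies, Modified-$RS$ has
ratio at most $k(\log^*\min(t,p)+O(1))$.

\medskip
Several ingredients come from earlier work. The tower-like decay of the
number of unfinished tasks appears in the recurrence of \cite{KRS}. It also
underlies $\log^*$ bounds for parallel load balancing \cite{GMV,Mac} and for
synchronous task execution with crashes \cite{CK}. Scheduling by fixed
permutations is due to Anderson and Woll \cite{AnW}, and Kowalski and
Shvartsman \cite{KoS} analyzed it under bounded message delay. Our
deterministic lower bound adapts the pigeonhole adversary of \cite{KS92}.
The main difficulty in our upper bounds is that a pattern need not have
global rounds or bounded delays, so groups may disagree indefinitely about
which tasks remain.

\section{Model and Definitions}

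We write $\log$ for the binary logarithm and $\log^*x$ for the number of
applications of $\log$ needed to bring $x$ to at most $1$. Implied constants
are absolute.

\begin{definition}
A \textbf{task graph} is a directed acyclic graph in which an edge $(x,y)$
means that task $y$ depends on task $x$. It is \textbf{$k$-partite} if its
tasks form $k$ nonempty levels and every edge goes from one level to the
next. The graphs $\B_n$ and $\M_n$ have levels $1,2,\dots$ of $n$ tasks
each. Consecutive levels are joined by all possible edges in $\B_n$ and by a
perfect matching in $\M_n$. For a finite task graph $G$, the graph
$G^\infty$ is a sequence of copies of $G$ in which every task also depends
on all tasks of the preceding copy.
\end{definition}

\begin{definition}[\cite{GRS05}]
A \textbf{computation pattern} is a finite directed acyclic graph. Each
vertex carries a nonempty \textbf{group} of processors from $[p]$ and a
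nonnegative integer \textbf{quota}, and each edge carries a nonempty set of
processors. The groups of the sources partition $[p]$. The group of a vertex
is partitioned by the sets on its incoming edges, if there are any, and by
the sets on its outgoing edges, if there are any. The \textbf{computation
width} $\cw$ is the largest size of an antichain reachable from one vertex.
\end{definition}

Replace each vertex of quota $h$ by a chain of $h$ \emph{steps} followed by
an end marker. Steps and end markers are called \emph{points}, and we write
$u<v$ if $u\ne v$ and there is a path from $u$ to $v$. The \emph{owner} of
a step is the least processor in its group. The vertices containing a given
processor form a path, so steps with the same owner form a chain.

A \emph{schedule} assigns a task to every step. The set $K(v)$ of tasks
\emph{known} at a point $v$ consists of those executed at steps $u<v$. The
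task executed at $u$ must lie outside $K(u)$ and depend only on tasks in
$K(u)$. An \emph{on-line algorithm} may base this choice on the position of
$u$ in its vertex, on all groups, quotas and edges leading up to and
including that vertex, and on random bits. The pattern is chosen
independently of these bits, that is, the adversary is oblivious. Our lower
bounds allow the bits to be shared.

Let $\OPT(v)$ be the maximum of $|K(v)|$ over all schedules. In describing
an omniscient schedule we may leave steps idle. Indeed, if we go through the
steps in topological order and replace each idle or redundant one by any
legal task, the sets $K(v)$ only grow.

\begin{definition}
An on-line algorithm has \textbf{ratio} $\rho\ge1$ on an infinite task graph
$G$ if there is a constant $b$ such that
\[
\E|K(v)|\ge \OPT(v)/\rho-b
\]
for every point $v$ of every pattern on $p$ processors. We write
$\rrand(G,p)$ and $\rdet(G,p)$ for the infimum of $\rho$ over randomized and
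over deterministic algorithms.
\end{definition}

Both schedules spend the same work before $v$, so $\rho$ also compares their
long-run work per completed task. In place of global rounds we use a
threshold logical clock, in the spirit of Ford \cite{Ford}.

\begin{definition}
Given $n$, the \textbf{rank} $\rk(v)\ge0$ of a point is defined recursively:
$\rk(v)\ge j+1$ if and only if at least $n$ steps $u<v$ have $\rk(u)\ge j$.
\end{definition}

Rank is nondecreasing along the order. Let $\lev(v)$ be the largest $\ell$
such that levels $1,\dots,\ell$ are contained in $K(v)$.

\begin{lemma}\label{lem:rank}
(a) If $\rk(v)>j\ge0$, then at least $n$ steps before $v$ have rank exactly
$j$.
(b) Every schedule on $\B_n$ satisfies $\lev(v)\le\rk(v)$. Hence
$\OPT(v)<n(\rk(v)+1)$.
\end{lemma}

\begin{proof}
For (a), take a minimal point $v'\le v$ of rank greater than $j$. It is
preceded by $n$ steps of rank at least $j$, and by minimality their rank is
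$j$. For (b), if $\lev(v)\ge\ell\ge1$, then $n$ steps before $v$ executed
tasks of level $\ell$. Each of them knew $\ell-1$ levels, and induction on
$\ell$ applies.
\end{proof}

When a level is fixed, the \emph{remainder} $R(v)$ is the set of its tasks
outside $K(v)$. Thus $R(u)\supseteq R(v)$ if $u<v$. The next lemma holds for
any schedule that always works on the lowest incomplete level, as every
schedule on $\B_n$ does.

\begin{lemma}\label{lem:chain}
Suppose that $v$ is preceded by $n$ steps, each of which knows all earlier
levels and has a remainder of size at most $r$. Then
$|R(v)|\le\max(0,r-\lceil n/p\rceil)$.
\end{lemma}

\begin{proof}
At least $\lceil n/p\rceil$ of the steps have the same owner and so form a
chain. Each executes a new task of the level until none is left.
\end{proof}

\section{Lower Bound and Algorithm Modified-$RS$}\label{sec:rand}

Our lower bounds for $\B_n$ use patterns made of \emph{rounds}. In a round
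the group $[p]$ splits into single processors, these receive quotas, and
they merge again. The merged group has quota zero. A round is \emph{full} if
its quotas sum to at least $n$. An omniscient scheduler completes a level in
every full round.

\begin{theorem}\label{thm:randlower}
For all $n$ and $p$, $\ \rrand(\B_n,p)\ge\log^*\min(n,p)-O(1)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\min(n,p)^{1/4}\rfloor$, which we may assume is large, and let
$h=\lceil n/m\rceil\le2n/m$. In each round draw $m$ processors independently
and uniformly. If they are distinct, give each of them quota $h$. All other
quotas are zero. The round is full with probability at least
$1-m^2/p\ge1-m^{-2}$.

Fix the random bits of the algorithm and the history before a round. This
determines the set $S_i$ of tasks that processor $i$ would execute with
quota $h$. Let $X$ be a set of $r\ge n/a$ unexecuted tasks, where
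$1\le a\le m/4$, and let $Y$ count the tasks of $X$ lying in none of the $m$
drawn sets. At least $Y$ tasks of $X$ survive the round. If $q_x$ is the
fraction of processors $i$ with $x\in S_i$, then $\sum_xq_x\le h$. Since
$h/r\le1/2$, convexity gives
\[
\E Y=\sum_{x\in X}(1-q_x)^m\ge r(1-h/r)^m\ge\frac na\,e^{-4a}
\ge\frac{2n}{a'},\qquad\text{where }a'=e^{6a}.
\]
Changing one draw changes $Y$ by at most $h$, so the Efron--Stein inequality
gives $\operatorname{Var}Y\le mh^2\le4n^2/m$. By Chebyshev's inequality,
\begin{equation}\label{eq:survive}
\Pr[Y<n/a']\le4(a')^2/m .
\end{equation}
Put $a_0=1$ and $a_{j+1}=e^{6a_j}$, and let $T$ be the last index with
$a_T\le m^{1/4}$. Since $20a_{j+1}\le2^{20a_j}$, we have
$T\ge\log^*\min(n,p)-O(1)$. Also $T\le\log^*m$.

Divide an infinite sequence of rounds into consecutive stages. Stage $i$
ends with the first round after which level $i$ has at most $h$ unexecuted
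tasks. Up to and including that round no processor has enough steps to reach
level $i+1$. So each stage begins with its level untouched. By
\eqref{eq:survive} and $n/a_T>h$, a stage lasts more than $T$ rounds with
probability at least $1-4T/\sqrt m$, whatever the history. Its length,
truncated at $T$, therefore has conditional expectation at least $T-1$.

Let $M$ be the number of stages that begin in the first $N$ rounds. Their
truncated lengths sum to at most $N+T$, so $(T-1)\,\E M\le N+T$. After $N$
rounds the algorithm knows at most $nM$ tasks, while
$\E\,\OPT\ge(1-m^{-2})nN$. Averaging over the random bits and letting
$N\to\infty$ gives $\rho\ge(1-m^{-2})(T-1)$.
\end{proof}

\subsection{Description and Analysis of Modified-$RS$}

In Modified-$RS$ \cite{KRS}, each step executes a uniformly random unknown
task of its lowest incomplete level. A long pattern will contain points at
which these choices have gone badly, so a union bound over the whole pattern
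is not available. We use an exponential moment to show that the delays
caused by such points add little to the ratio.

\begin{theorem}\label{thm:randupper}
There is a $\rho\le\log^*\min(n,p)+O(1)$ such that Modified-$RS$ on $\B_n$
satisfies
\[
\E\lev(v)\ge\rk(v)/\rho-1
\]
at every point of every pattern. In particular
$\E|K(v)|\ge\OPT(v)/\rho-2n$.
\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:rank}(b).
Lemma~\ref{lem:chain} gives $\lev(v)\ge\lfloor\rk(v)/n\rfloor$, so we may
assume that $n$ exceeds a large constant. Put $r_0=n$ and, writing
$a=n/r_i$, let
\[
r_{i+1}=
\begin{cases}
3r_i/4 & \text{if } a<7,\\
\max(n2^{-a},\sqrt n) & \text{if } 7\le a<\min(p,\sqrt n),\\
0 & \text{otherwise.}
\end{cases}
\]
The sequence reaches $r_T=0$ for some $T\le\log^*\min(n,p)+O(1)$.

\emph{One rank.} Fix a level, a point $v$ and a set $U$ of $n$ steps before
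$v$. Condition on the choices made at any downward closed set of steps
disjoint from $U$. Call it a \emph{failure} if all steps of $U$ know the
earlier levels and have remainders of size at most $r_i$, and yet
$|R(v)|>r_{i+1}$. We claim that a failure has probability at most
$ne^{-\sqrt n}$.

Let $m=\lfloor r_{i+1}\rfloor+1$. We may assume $m\le r_i$. In a failure,
some set $X$ of $m$ tasks lies in $R(u)$ for every $u\in U$, and every
$u\in U$ chooses outside $X$. Reveal the choices in topological order. When
$u$ is reached, $K(u)$ is determined, and if it is consistent with a failure
for $X$, then $u$ avoids $X$ with probability at most $1-m/r_i$. So a
failure has probability at most
\[
\binom nm(1-m/r_i)^n .
\]
In the first case of the recurrence this is at most $2^n4^{-n}$. In the
second it is at most $(e\,2^ae^{-a})^m\le e^{-m}\le e^{-\sqrt n}$. In the
third, either $a\ge p$ and Lemma~\ref{lem:chain} excludes a failure, or
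$a\ge\sqrt n$ and the bound is at most $ne^{-\sqrt n}$. This proves the
claim.

\emph{One level.} For each point of positive rank fix $n$ \emph{witnesses},
namely earlier steps whose rank is smaller by exactly one. They exist by
Lemma~\ref{lem:rank}(a) and depend only on the pattern. Let
$\rk(v)=j\ge T+1$. Put $W_0=\{v\}$ and let $W_{i+1}$ consist of the
witnesses of the points in $W_i$, so that $|W_i|\le n^i$.

Condition on all choices at steps of rank at most $j-T-1$. This determines
$\ell=\min\{\lev(u):u\in W_{T+1}\}$, and every point of $W_0,\dots,W_T$
knows $\ell$ levels. Consider level $\ell+1$. The remainders in $W_T$ have
size at most $r_0$. For $0\le i<T$ apply the claim, with index $i$, to each
point of $W_{T-i-1}$ and its witnesses. There are at most $n^T$
applications, and if none fails then $R(v)=\emptyset$. Thus
$\lev(v)\ge\ell+1$ except with conditional probability at most
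$\eta=n^{T+1}e^{-\sqrt n}<1$.

\emph{Many levels.} It follows that
\[
\E\,\eta^{\lev(v)}\le2\eta\,\E\,\eta^{\ell}
\le2\eta\sum_{u\in W_{T+1}}\E\,\eta^{\lev(u)} .
\]
By induction, every point $v$ of rank $j$ satisfies
$\E\,\eta^{\lev(v)}\le(2\eta n^{T+1})^{\lfloor j/(T+1)\rfloor}$. For large
$n$ we have $2n^{T+1}\le\eta^{-1/(T+2)}$. Jensen's inequality now gives
\[
\E\lev(v)\ge\frac{T+1}{T+2}\Big\lfloor\frac j{T+1}\Big\rfloor
\ge\frac j{T+2}-1 .\qedhere
\]
\end{proof}

The theorem also bounds total work in the sense of \cite{GRS05,KRS}. There
the task graph is finite, and the work $W$ counts the steps that do not yet
know all tasks.

\begin{corollary}
On the first $k$ levels of $\B_n$, with $\rho$ as in
Theorem~\ref{thm:randupper}, Modified-$RS$ satisfies
\[
\E W\le\Big(1+\cw\Big(1-\frac1\rho+\frac1k\Big)\Big)W_{\OPT}.
\]
\end{corollary}

\begin{proof}
We use the double counting of \cite{GRS05}. Put $t=kn$ and
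$\beta=1-1/\rho+1/k$. Fix a schedule of minimum work, and call a step
\emph{early} if this schedule works there and \emph{late} otherwise. A late
step follows at least $t$ early steps and has rank at least $k$. It
therefore equals or follows a step $u$ of rank exactly $k$, at which
Modified-$RS$ has $\lev(u)\le k$ and $\E\lev(u)\ge k/\rho-1$. Hence the
expected work of Modified-$RS$ on any chain of late steps is at most
$\beta t$. By Dilworth's theorem, the late steps after a given early step
are covered by $\cw$ chains. Summing over the $W_{\OPT}$ early steps counts
each late step at least $t$ times. So the expected work at late steps is at
most $\cw\,\beta\,W_{\OPT}$, and the work at early steps is at most
$W_{\OPT}$.
\end{proof}

For $k>2\rho$ this is smaller than the bound stated in \cite{KRS}, so the
tightness asserted there does not extend to this range.

\section{Lower Bound and Algorithm Permutation Select}\label{sec:det}

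We now turn to deterministic algorithms. Their guarantees also hold against
an adversary who observes the execution.

\begin{theorem}\label{thm:detlower}
For $n\ge2$ and all $p$, $\ \rdet(\B_n,p)=\Omega(D(n,p))$.
\end{theorem}

\begin{proof}
Starting from an untouched level, we force many full rounds in which the
algorithm does not reach the next level. We then give one processor exactly
enough steps to finish the level, and repeat. The number of full rounds per
level is a lower bound on the ratio.

Suppose $p\le n$, and let $h=\lceil2n/p\rceil$. Let $S_i$ be the set of
tasks that processor $i$ would execute with quota $h$. Given a set $X$ of at
least $2h$ unexecuted tasks of the level, let $X'$ consist of the
$\lfloor|X|/(2h)\rfloor$ members that lie in the fewest sets $S_i$. At most
$|X'|ph/|X|\le p/2$ of these sets meet $X'$. Giving quota $h$ to all the
other processors makes a full round that leaves $X'$ unexecuted. Iterating
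gives $\lfloor\log n/\log(2h)\rfloor$ full rounds, and $2h\le(2n/p)^3$.
Together with Theorem~\ref{thm:randlower} and $\rho\ge1$, this proves the
bound.

Suppose $4n\le p\le n^2$, and put $q=p/n$. Consider the task each processor
would choose with quota $1$. If $r$ tasks remain, the $\lceil r/q\rceil$
most popular are chosen by at least $n$ processors. Give quota $1$ to these
processors only. While $r\ge q$, a fraction at least $1-2/q\ge e^{-4/q}$ of
the remaining tasks survives. So at least $(q/4)\ln(n/q)$ rounds pass before
$r<q$, and at that moment $r\ge q/2$. From then on each round completes one
task. This gives $\Omega(q\log(2n/q))$ full rounds.

The ratio is nondecreasing in $p$, since extra processors can be isolated
with quota zero. This settles $n<p<4n$ and $p>n^2$ for $n\ge4$. For $n<4$
the bound is trivial.
\end{proof}

\subsection{Description and Analysis of Permutation Select}

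Identify the tasks of each level with $[n]$, and fix permutations
$\pi_1,\dots,\pi_p$ of $[n]$. In \emph{Permutation Select}, a step with
owner $i$ executes the unknown task of its lowest incomplete level that
comes first in $\pi_i$.

For nonempty $I\subseteq[p]$ and $\emptyset\ne X\subseteq Z\subseteq[n]$,
let $F(I,X,Z)$ count the pairs $(i,z)\in I\times(Z\setminus X)$ such that
$z$ precedes all of $X$ in $\pi_i$. Put
\[
\Lambda(I,X)=|I|\ln\frac{ep}{|I|}+|X|\ln\frac{en}{|X|}\ \ge\ |I|+|X|.
\]
Call the permutations \emph{good} if
$F(I,X,Z)\le18\,\Lambda(I,X)\,|Z|/|X|$ for all such $I$, $X$ and $Z$.

\begin{lemma}\label{lem:good}
Independent uniform permutations are good with probability at least $0.9$.
\end{lemma}

\begin{proof}
Generate $\pi_i$ by sorting independent exponential variables $\xi_{iz}$ of
mean $1$. Fix $I$ and $X$, and write $x=|X|$, $\Lambda=\Lambda(I,X)$ and
$\theta_i=\min_{z\in X}\xi_{iz}$. Since $\E e^{x\theta_i/2}=2$,
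\[
\Pr\Big[\sum_{i\in I}\theta_i>8\Lambda/x\Big]
\le2^{|I|}e^{-4\Lambda}\le e^{-3\Lambda}.
\]
Condition on values $\theta_i$ whose sum is at most $8\Lambda/x$. For a set
$Z$ of size $s$, the count $F$ is then a sum of independent indicators and
has mean $\mu\le8\Lambda s/x$. As $\E e^F\le e^{(e-1)\mu}$, it exceeds
$18\Lambda s/x$ with probability at most $e^{-4\Lambda s/x}$. There are at
most $(en/s)^s\le e^{\Lambda s/x}$ sets of size $s\ge x$. So the condition
is violated for $(I,X)$ with probability at most
$e^{-3\Lambda}+\sum_{s\ge x}e^{-3\Lambda s/x}\le3e^{-3\Lambda}$. At most
$e^\Lambda$ pairs $(I,X)$ have given sizes, and
$3\sum_{a,x\ge1}e^{-2(a+x)}<0.1$.
\end{proof}

\begin{theorem}\label{thm:detupper}
For $n\ge2$ there is an integer $d=O(D(n,p))$ such that Permutation Select
with good permutations satisfies $\lev(v)\ge\lfloor\rk(v)/d\rfloor$ on
$\B_n$, at every point of every pattern. In particular
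$|K(v)|\ge\OPT(v)/d-n$.
\end{theorem}

Fix a pattern, a level, and a rank $j_0$ such that all points of rank at
least $j_0$ know the earlier levels. For $j\ge j_0$ let $r_j$ be the largest
size of a remainder at a point of rank at least $j$. Empty maxima are zero.
It suffices to prove $r_{j_0+d}=0$, since the theorem then follows by
induction on the level and Lemma~\ref{lem:rank}(b). Below, $j\ge j_0$ and
$L$ is a positive integer.

The adversary can waste a step by hiding from it a completed task that comes
early in its owner's permutation. But that task must then be hidden from all
earlier steps as well. The next lemma uses this constraint.

\begin{lemma}\label{lem:hide}
Let $\rk(v)\ge j+2L$ and $\emptyset\ne X\subseteq R(v)$. Suppose that every
step $u<v$ of rank at least $j$ has its owner in $I$ and satisfies
$R(u)\subseteq Z$ and $|R(u)|\le r$. Then
\[
L\le\frac{18\,\Lambda(I,X)}{|X|}\cdot\frac{\sqrt{r|Z|}}{n}.
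\]
\end{lemma}

\begin{proof}
Let $U$ be the set of these steps and put $\lambda=18\Lambda(I,X)/|X|$. A
step $u\in U$ has $X\subseteq R(u)$ and executes a task outside $X$. That
task therefore precedes all of $X$ in the owner's permutation. No owner
executes a task twice, so $|U|\le F(I,X,Z)\le\lambda|Z|$.

Let $U'$ consist of the steps of $U$ of rank at least $j+L$, and let $Z'$ be
the union of their remainders. The same argument gives
$|U'|\le\lambda|Z'|$. By Lemma~\ref{lem:rank}(a), $|U'|\ge Ln$, and every
step of $U'$ is preceded by at least $Ln$ steps of $U$. So each task of $Z'$
lies in the remainders of at least $Ln$ steps of $U$, which gives
$Ln|Z'|\le r|U|$. Altogether
$(Ln)^2\le\lambda Ln|Z'|\le\lambda r|U|\le\lambda^2r|Z|$.
\end{proof}

Different groups may have unrelated remainders, so we track the sizes of the
remainders together with the number of tasks that they cover. Define
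\[
m_j(y)=\max\{|R(v)|:\rk(v)\ge j,\ y\in R(v)\},\qquad
\Phi_j=\sum_{y\in[n]}m_j(y).
\]
Then $r_j^2\le\Phi_j\le n^2$.

\begin{lemma}\label{lem:pot}
If $B\ge1$ and $L>72B^{3/2}\big(p/n+(r_j/n)^{1/4}\big)$, then
$\Phi_{j+2L}\le5\Phi_j/B$.
\end{lemma}

\begin{proof}
Call a task $y$ \emph{slow} if $m_{j+2L}(y)>m_j(y)/B$. For $x=1,2,4,\dots$
let $Y_x$ be the set of slow tasks with $x\le m_{j+2L}(y)<2x$, and let
$Z_x=\{y:m_j(y)\ge x\}$. We claim that $|Y_x|\le|Z_x|/B$. This suffices,
because $\sum_xx|Z_x|\le2\Phi_j$ and so
\[
\Phi_{j+2L}\le\Phi_j/B+\sum_x2x|Y_x|\le5\Phi_j/B .
\]

Suppose that $|Y_x|>|Z_x|/B$. Put $r=2Bx$ and $g=|Z_x|/x\le n/x$. For each
processor $i$, let $Q_i$ be the union of those remainders at its steps that
have size at most $r$. These remainders are nested, so $|Q_i|\le r$. By
averaging, there is a $y\in Y_x$ for which $I=\{i:y\in Q_i\}$ satisfies
\[
|I|\le pr/|Y_x|\le2B^2p/g .
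\]
Choose $v$ of rank at least $j+2L$ with $y\in R(v)$ and $|R(v)|\ge x$, and
choose $X\subseteq R(v)$ of size $x$. A step $u<v$ of rank at least $j$ has
$y\in R(u)$ and $x\le|R(u)|\le m_j(y)<r$. Hence its owner lies in $I$, and
$R(u)\subseteq Z_x$. Lemma~\ref{lem:hide} gives
\[
L\le18\sqrt{2Bg}\;\Lambda(I,X)/n .
\]
For $0<\alpha\le1$ we have
$\alpha\ln(e/\alpha)\le2\alpha^{3/4}\le2\alpha^{1/2}$. Therefore
\[
\frac{\Lambda(I,X)}n
\le\frac{2p}n\Big(\frac{|I|}p\Big)^{1/2}+2\Big(\frac xn\Big)^{3/4}
\le\frac{2\sqrt2\,B}{\sqrt g}\Big(\frac pn+\Big(\frac xn\Big)^{1/4}\Big).
\]
Since $x\le r_j$, the last two displays contradict the assumption on $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detupper}]
By Lemma~\ref{lem:chain}, a positive $r_j$ drops by at least one with each
rank. So $d=n$ always suffices, which settles the case $p>n^2$.

Suppose $25^{-6}n\le p\le n^2$, and put $q=\lceil p/n\rceil$.
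Lemma~\ref{lem:pot} with $B=10$ shows that $\Phi_j$ halves every $O(q)$
ranks. After $\lceil2\log(n/q)\rceil$ halvings we have $r_j\le q$, and $q$
further ranks finish the level. The total is $O(q\log(2n/q))=O(D(n,p))$.

Finally suppose $\sigma=n/p>25^6$, and take $L=145$. We first show that for
$a\ge1$,
\begin{equation}\label{eq:tower}
r_j\le n/a\quad\Longrightarrow\quad
r_{j+2L}\le n/\min\big(\sigma,e^{2\sqrt a}\big).
\end{equation}
Otherwise some point of rank at least $j+2L$ has a remainder $X$ with
$|X|>p$ and $|X|>ne^{-2\sqrt a}$. Then
$\Lambda([p],X)/|X|\le2+2\sqrt a\le4\sqrt a$. Lemma~\ref{lem:hide} with
$I=[p]$, $Z=[n]$ and $r=n/a$ gives $L\le72$, a contradiction.

Start from $a=1$. Each use of \eqref{eq:tower} exponentiates $\sqrt a$,
until $a$ reaches $\sigma$. So after $O(1+\log^*p)$ ranks either
$r_j\le n/p$ or $r_j\le n/\sigma$. In the first case
Lemma~\ref{lem:chain} finishes the level in one more rank. In the second,
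Lemma~\ref{lem:pot} applies with $B=\sigma^{1/6}$, because
$72\sigma^{1/4}(\sigma^{-1}+\sigma^{-1/4})\le144<L$. Every $2L$ ranks then
multiply $\Phi_j$ by at most $5/B\le\sigma^{-1/12}$. After
$O(\log n/\log\sigma)$ further ranks we have $\Phi_j<1$, and so $r_j=0$.
\end{proof}

\section{Lower and Upper Bounds for Other Task Graphs}\label{sec:other}

The graph $\M_n$ consists of $n$ disjoint \emph{task chains}. One may think
of them as independent long jobs whose partial results can be shared. Every
algorithm has ratio $n$ on $\M_n$. Indeed, if the longest chain of steps
before $v$ has length $\ell$, then every schedule has
$\ell\le|K(v)|\le n\ell$. With enough processors, little more is possible.

\begin{theorem}\label{thm:match}
For every $\gamma>0$ there is a $c$ such that, for all $n\ge2$ and
$p\ge n^c$,
\[
\rrand(\M_n,p)\ge n^{1-\gamma}.
\]
Moreover, for some $k\le n^c$, the graph $G$ formed by the first $k$ levels
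of $\M_n$ satisfies $\rrand(G^\infty,p)\ge n^{1-\gamma}/6$.
\end{theorem}

Two separated groups are both useful only if they keep to different task
chains for as long as they are apart. Our pattern has many time scales, and
at each scale it only rarely lets both sides of a split work. A group cannot
tell at which scales it should specialize. We use two classical inequalities,
valid for $1<q\le2$. Bonami's two-point inequality \cite{Bon} states that
for real $a,b$,
\begin{equation}\label{eq:bonami}
\big(a^2+(q-1)b^2\big)^{1/2}\le\Big(\frac{|a+b|^q+|a-b|^q}2\Big)^{1/q}.
\end{equation}
The inequality of von Bahr and Esseen \cite{vBE} states that real martingale
differences $\Delta_i$ satisfy
\begin{equation}\label{eq:vbe}
\E\Big|\sum_i\Delta_i\Big|^q\le2\sum_i\E|\Delta_i|^q .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Fix $0<\delta\le1/4$, to be chosen in terms of $\gamma$, and put
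\[
q=1+\delta,\qquad\varepsilon=\delta^2,\qquad
L=\big\lceil(16/\delta^3)^{2/\delta}\big\rceil,\qquad
J=\big\lceil(2/\varepsilon)\ln(n^2/\delta)\big\rceil .
\]

\emph{The pattern.} We define a random \emph{block} of order $j$ on a group
of $2^j$ processors. A block of order $0$ is a single step. A block of order
$j\ge1$ consists of $L$ independent consecutive \emph{phases}. In a phase the
group splits into two fixed halves, and a block of order $j-1$ is drawn
independently for each. With probability $\varepsilon$ both halves run their
blocks. Otherwise a uniformly chosen half runs its block and the other has
quota zero. The halves then merge. The pattern is a long sequence of
independent blocks of order $J$. Any further processors stay isolated.

\emph{The on-line algorithm.} The \emph{gain} of a block of order $j$ is the
vector $X\in[0,1]^n$ that records, for each task chain, the number of tasks
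learned during the block divided by $L^j$. For a random vector write
$\|X\|=(\E\sum_{y=1}^n|X_y|^q)^{1/q}$. Let $N_j$ be the supremum of the norm
of the gain over all deterministic on-line algorithms, all groups and all
histories preceding the block. Clearly $N_0=1$. We claim that
\begin{equation}\label{eq:rec}
N_j\le(1+\delta^3)N_{j-1}.
\end{equation}

Condition on the history before phase $i$. Let $X'$ and $X''$ be the gains
that the two halves would obtain by running their blocks. Each has norm at
most $N_{j-1}$. Neither depends on which halves are chosen to run, since a
half does not see the other until they merge. The gain $Y_i$ of the phase,
also normalized by $L^{j-1}$, is the coordinatewise maximum of $X'$ and
$X''$ with probability $\varepsilon$. Otherwise it is a uniformly chosen one
of them. If a coordinate has values $a+b$ in $X'$ and $a-b$ in $X''$, its
mean over this choice is $a+\varepsilon|b|$. By Cauchy--Schwarz and
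\eqref{eq:bonami},
\[
a+\varepsilon|b|
\le\Big(1+\frac{\varepsilon^2}\delta\Big)^{1/2}(a^2+\delta b^2)^{1/2}
\le\Big(1+\frac{\delta^3}2\Big)\Big(\frac{|a+b|^q+|a-b|^q}2\Big)^{1/q}.
\]
Take $q$th powers, apply Jensen's inequality and sum over the coordinates.
This shows that the conditional mean $\mu_i$ of $Y_i$ given the history
satisfies $\|\mu_i\|\le(1+\delta^3/2)N_{j-1}$.

The vectors $\Delta_i=Y_i-\mu_i$ are martingale differences, and
$\|\Delta_i\|\le2\|Y_i\|\le4N_{j-1}$. Applying \eqref{eq:vbe} in each
coordinate gives
\[
\Big\|\frac1L\sum_{i=1}^L\Delta_i\Big\|\le8L^{1/q-1}N_{j-1}
\le8L^{-\delta/2}N_{j-1}\le\frac{\delta^3}2N_{j-1}.
\]
The gain of the block is $\frac1L\sum_i(\mu_i+\Delta_i)$, so \eqref{eq:rec}
follows from the triangle inequality. By H\"older's inequality, the expected
number of tasks that any on-line algorithm learns in a block of order $J$ is
at most
\begin{equation}\label{eq:alg}
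L^Jn^{1-1/q}N_J\le L^Jn^\delta e^{\delta^3J}
\le L^Jn^{5\delta}\delta^{-2\delta}e^{\delta^3}.
\end{equation}
For a randomized algorithm we average over its random bits.

\emph{The omniscient scheduler.} Route each task chain through a block of
order $J$ as follows. If only one half runs in a phase, the task chain goes
to that half. If both run, it goes to an independently and uniformly chosen
half. Each route is a chain of $L^J$ steps, and a step has the same position
in every route through it. At a step lying on exactly one route, execute the
next task of that task chain.

Two given routes meet at a given position with probability
$(1-\varepsilon/2)^J\le\delta/n^2$. Hence the number of shared steps, summed
over all routes, has expectation at most $\delta L^J$. So this schedule
learns at least $(n-\delta)L^J$ tasks per block in expectation. For each
pattern, $\OPT$ is at least the average over the routings. Comparing with
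\eqref{eq:alg} and letting the number of blocks grow, we find that the ratio
is at least
\[
n^{1-5\delta}\,(1-\delta)\,\delta^{2\delta}e^{-\delta^3}.
\]
The factor $(1-\delta)\delta^{2\delta}e^{-\delta^3}$ tends to $1$ as
$\delta\to0$. We may thus choose $\delta$, depending only on $\gamma$, so
that the bound is at least $n^{1-\gamma}$ for all $n\ge2$. For this $\delta$
there is a $c$ with $2^J\le L^J\le n^c$ for all $n\ge2$.

\emph{Occasional barriers.} Let $k=\lfloor L^J/2\rfloor\ge L^J/3$. The graph
$G^\infty$ is $\M_n$ with additional dependencies, so \eqref{eq:alg} still
holds. By Markov's inequality, with probability at least $1-2\delta\ge1/2$
every route has $k$ or more steps to itself. The omniscient scheduler can
then finish the current copy of $G$ within the block. It thus completes at
least $nk/2\ge nL^J/6$ tasks per block in expectation, which gives the
second statement.
\end{proof}

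In particular, for fixed $n$ the optimal ratio on $\M_n$ tends to $n$ as
$p\to\infty$. Frequent barriers prevent this loss, whatever the dependencies
between them.

\begin{theorem}\label{thm:k}
Let $G$ be any $k$-partite task graph with $t\ge2$ tasks. On $G^\infty$,
Modified-$RS$ has ratio at most $k(\log^*\min(t,p)+O(1))$, and Permutation
Select with good permutations of $[t]$ has ratio $O(kD(t,p))$.
\end{theorem}

\begin{proof}
Define ranks with $n=t$. The proof of Lemma~\ref{lem:rank}(b), applied to
whole copies of $G$, gives $\OPT(v)<t(\rk(v)+1)$. Number the levels of the
successive copies consecutively, and identify each level with a subset of
$[t]$. Working on the lowest incomplete level is always legal. The lower
bounds on $\lev(v)$ in Theorems~\ref{thm:randupper} and~\ref{thm:detupper}
use only that each level is a subset of $[n]$, so they continue to hold.
Since $k$ levels make one copy, $|K(v)|\ge t(\lev(v)/k-1)$.
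\end{proof}

We do not claim that the factor $k$ is optimal. By the second part of
Theorem~\ref{thm:match}, however, no ratio of the form $t^{o(1)}$ holds for
all $G$ and $p$.

\section{Conclusions}

For programs with equal levels separated by barriers, we determined the
throughput lost by not knowing the future of a partitionable network. With
randomization and an oblivious adversary the optimal ratio is
$\log^*\min(n,p)\pm O(1)$, and Modified-$RS$ attains it. Without
randomization it is $\Theta(D(n,p))$. For $n$ independent task chains and
sufficiently many processors the ratio is nearly $n$. It remains open to
construct good permutations explicitly, to determine the ratio on $\M_n$
when $p$ is close to $n$, and to find the right dependence on $k$ in
Theorem~\ref{thm:k}.

\end{document}
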